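# Dynamic Bertrand Duopoly with Close Substitutes: The Larger Firm Waits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov perfect equilibria of a price-setting duopoly in which each firm has a finite lifetime capacity. We first take perfect substitutes, Poisson sales, and any smooth log-concave demand with a choke price. Equilibrium prices and values are then unique, provided an idle firm does not price below its shadow cost and ties at price zero are split equally. Once capacities differ and the price is positive, the smaller firm sells out before the larger one sells anything. Equalizing capacities always raises consumer surplus. As the lot size tends to zero, the price at unequal capacities converges to Salant's cartel-and-fringe price, with the larger firm as the cartel. This price is strictly above the competitive one, and has a closed form for linear demand. We then construct a pure-strategy equilibrium of the same kind in the noise-free differential game of Ledvina and Sircar, for bounded capacities and sufficiently close substitutes. The larger firm has zero demand except near the axes, and prices below its shadow cost only in a thin strip along the diagonal.

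## 1 Introduction

We consider two firms that compete in prices over an infinite horizon, each with a fixed amount to sell. Owners of an exhaustible resource are the standard example. Winning a customer uses up a unit of capacity, while losing one brings the rival closer to exhaustion. We ask who sells, at what price, and how the answer depends on the sizes of the firms.

Ledvina and Sircar [9] posed this problem as a differential game with substitutability parameter $\gamma<\beta$. They gave a formal expansion for small $\gamma$ and numerical solutions, continued in [10]; see [8] for quantity competition. Their computations suggest that consumers do best when the goods are close substitutes and the firms have equal size. They assume that both firms always have positive demand, do not prove that a dynamic equilibrium exists, and leave open the case in which one firm sells nothing. We show that for close substitutes this last case can fill almost the whole state space, and that the idle firm is the larger one.

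The closest earlier work concerns selling before a deadline. Dudey [6] found, for buyers with a common known valuation, that the smaller firm sells out first. Martínez-de-Albéniz and Talluri [11] allow random arrivals, show that the firm with the lower reservation value sells at its rival's reservation value, and discuss extensions that include uncertain valuations. Our Lemma 2.1 is a statement of the same type. Betancourt, Hortaçsu, Öry and Williams [2] give conditions for existence and uniqueness with differentiated products, and stress the role of the lowest remaining capacity.

With discounting and price-sensitive demand, the value of waiting depends on how fast the rival sells. That speed is in turn fixed by the price at which the waiting firm would undercut. We know of no earlier solution of this game for general demand, and no earlier link between it and the model of Salant [12]. In that model a cartel commits to an output path against a price-taking fringe. Here the same price emerges from two strategic firms without commitment, and their sizes decide who plays which role.

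In Section 2, we solve the game with perfect substitutes and Poisson sales, a form of demand uncertainty proposed at the end of [9]. The main tool is an interlacing property of shadow costs. In Section 3, we let the lot size tend to zero and obtain Salant's price. In Section 4, we return to the differential game of [9], without noise, and construct an equilibrium for bounded capacities and $\gamma$ close to $\beta$. We conclude in Section 5.

## 2 Discrete Bertrand Game

### 2.1 Demand and Monopoly

Goods are sold in lots of size $h>0$. If the lowest posted price is $p\ge0$, sales occur at Poisson rate $D(p)/h$. Production is costless and the discount rate is $r>0$.

**Assumption 2.1.** $D$ is continuous and vanishes on $[\alpha,\infty)$. On $[0,\alpha)$ it is positive, $C^2$ and log-concave, with $D'<0$.

Then $\mu=-D/D'$ is nonincreasing with $\mu(\alpha-)=0$, and $\psi=\mu D/r$ decreases strictly to zero. The expected discount factor until the next sale, and the value of making that sale with continuation value $B$, are
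$$\delta(p)=\frac{D(p)}{D(p)+rh},\qquad f(p,B)=\delta(p)(hp+B).$$
Differentiation gives $\partial_pf=h\delta\,(1-f/\psi)$. This has the sign of $\psi(p)+h\mu(p)-hp-B$, which is strictly decreasing in $p$.

A monopolist with $T$ lots has value $v_T=\max_pf(p,v_{T-1})$, with $v_0=0$. These values increase strictly and stay below $\max_p pD(p)/r<\psi(0)$. So the optimal price $\pi_T$ lies in $(0,\alpha)$, decreases in $T$, and satisfies
$$v_T=\psi(\pi_T),\qquad \pi_T=\mu(\pi_T)+(v_T-v_{T-1})/h. \tag{1}$$
Moreover,
$$f(\cdot,B)\text{ is strictly increasing on }[0,\pi_T]\text{ whenever }B\le v_{T-1}. \tag{2}$$
Since $v_{T+1}\ge f(\pi_T,v_T)$, we have $v_{T+1}-v_T\ge\delta(\pi_T)(v_T-v_{T-1})$. Together with (1) and $\mu(\pi_{T+1})\ge\mu(\pi_T)$, this gives
$$\delta(\pi_T)\pi_T<\pi_{T+1}. \tag{3}$$

### 2.2 Nash Equilibrium

Let $V_i(m,n)$ be the value of Firm $i$ when the firms hold $m$ and $n$ lots. If one firm is exhausted, the other is a monopolist. At a state with $m,n\ge1$, let $A_i$ be the value of Firm $i$ after a sale by its rival, and $B_i$ its value after its own sale. It receives $f(p,B_i)$ if it sells at price $p$, and $\delta(p)A_i$ if the rival does. The difference is $h\delta(p)(p-c_i)$, where
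$$c_i=(A_i-B_i)/h$$
is its *shadow cost*.

**Definition 2.1.** An equilibrium specifies at each state prices $p_1,p_2\ge0$ and market shares such that neither firm gains by changing its price, and:

(i) the lower price takes the whole market; at equal positive prices the shares are part of the solution, as in [13]; at price zero, where nobody can undercut, ties are split equally;

(ii) a firm with zero share posts at least its shadow cost.

Condition (ii) is a weak form of the convention in [9] that such a firm prices at cost. By dynamic programming, these equilibria are Markov perfect.

**Lemma 2.1.** *Let $m+n=T$. Suppose $0\le B_i\le v_{T-1}$ and $c_2\le c_1<\pi_T$. Then the game at $(m,n)$ has an equilibrium, and in every equilibrium both firms post $c_1^+=\max(c_1,0)$. If $c_1>\max(c_2,0)$, Firm 2 has the whole market. Payoffs are unique.*

*Proof.* Let $p$ be the lowest price. If $p\ge\alpha$, either firm gains by posting $\pi_T$. If $c_1^+<p<\alpha$, a firm with share less than one gains by undercutting. So $p\le c_1^+<\pi_T$.

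By (2), a firm that is alone in posting $p$ gains from a small increase, so both post $p$. If $p<c_1$, Firm 1 has a positive share by (ii), and gains by withdrawing. Hence $p=c_1^+$. If $c_1>\max(c_2,0)$, Firm 2 would undercut unless its share is one. If $c_1=c_2>0$, payoffs do not depend on the shares.

Conversely, at these prices and shares, neither withdrawing nor, by (2), undercutting is profitable. ∎

Write $P_h(m,n)$ for the transaction price, with $P_h(m,0)=\pi_m$.

**Theorem 2.1.** *Under Assumption 2.1, an equilibrium in the sense of Definition 2.1 exists. Prices, values and expected discounted consumer surplus are the same in all equilibria, and are symmetric in the firms. Let $m\ge n\ge1$.*

*(i) If $m>n$ and $P_h(m,n)>0$, Firm 2 makes the next sale, and*
$$P_h(m,n)<\delta\big(P_h(m,n-1)\big)\,P_h(m,n-1).$$
*Hence Firm 1 sells nothing until Firm 2 is exhausted.*

*(ii) $P_h(m,n)\le P_h(m+1,n-1)$, strictly unless both are zero. Joint profit is strictly higher, and consumer surplus strictly lower, at $(m+1,n-1)$ than at $(m,n)$.*

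*Proof.* Put $u_T(m)=V_1(m,T-m)$ and $J_T(m)=u_T(m)+u_T(T-m)$. Define
$$c_T(m)=\frac{u_{T-1}(m)-u_{T-1}(m-1)}h\quad(1\le m<T),\qquad c_T(T)=\pi_T.$$
The induction hypothesis is that values at totals below $T$ are unique, symmetric, and positive for a firm with positive capacity, and that

(a) $J_{T-1}(m)$ is strictly increasing for $(T-1)/2\le m\le T-1$;

(b) $c_T(m)$ is strictly increasing for $T/2\le m\le T$.

This is trivial for $T=1$.

*Step 1: total $T$.* The shadow costs at $(m,T-m)$ are $c_T(m)$ and $c_T(T-m)$, and
$$h\big(c_T(m)-c_T(T-m)\big)=J_{T-1}(m)-J_{T-1}(m-1).$$
By (a), the larger firm has the strictly larger shadow cost. (That joint value decides the direction of play is familiar from [3].) Also (a) gives $B_i\le v_{T-1}$, and (b) gives $c_i<\pi_T$. So Lemma 2.1 determines play and values at total $T$. These values are again symmetric, and positive for a firm with positive capacity.

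Define
$$F(c,B)=\begin{cases}f(c,B),&c\ge0,\\ \delta(0)(B+hc/2),&c\le0,\end{cases}\qquad G(c,A)=\begin{cases}\delta(c)A,&c\ge0,\\ \delta(0)(A-hc/2),&c\le0.\end{cases}$$
For $m\ge T/2$, the lemma gives
$$u_T(m)=F\big(c_T(m),u_{T-1}(m-1)\big)=G\big(c_T(m),u_{T-1}(m)\big), \tag{4}$$
where the second form requires $m<T$. For $0<A\le v_{T-1}$ and $c\le\pi_T$, the function $F(c,A)$ is strictly increasing in $c$ and $G(c,A)$ is strictly decreasing. Their difference does not depend on $A$:
$$F(c,A)-G(c,A)=hg(c),\qquad g(c)=\delta(c^+)c.$$

*Step 2: interlacing.* Let $T/2+1\le m\le T$ and $A=u_{T-1}(m-1)$. By (4),
$$hc_{T+1}(m)=F\big(c_T(m),A\big)-G\big(c_T(m-1),A\big).$$
Since $c_T(m-1)<c_T(m)$, it follows that
$$g\big(c_T(m-1)\big)<c_{T+1}(m)<g\big(c_T(m)\big). \tag{5}$$

If $T$ is odd and $m=(T+1)/2$, the upper bound still holds weakly. For $T=1$ it is an equality. For $T\ge3$, $u_T(m-1)$ is the value of the smaller firm at $(m,m-1)$. That firm has $A_2=A$ and $c_2<c_T(m)$, so its value is at least $G(c_T(m),A)$, which gives the bound.

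Finally, $g(c_T(T))<c_{T+1}(T+1)$ by (3). Chaining these inequalities proves (b) for $T+1$.

*Step 3: joint profit.* For $m\ge T/2$ we have $J_T(m)=f(c_T(m)^+,\bar J(m))$, where $\bar J(m)$ is the expected joint value after the next sale. If $m-1\ge T/2$, then (a) and symmetry give
$$\bar J(m-1)\le J_{T-1}(m-1)\le\bar J(m)\le v_{T-1}.$$
By (2) and (b), $J_T(m-1)\le J_T(m)$. If $c_T(m)>0$, the two prices differ. If $c_T(m)\le0$, the market is split equally and $\bar J(m)>J_{T-1}(m-1)$. In either case the inequality is strict, which proves (a) for $T+1$.

This closes the induction. Part (i) follows from (5), and the first two claims in (ii) from (b) and (a).

Consumer surplus satisfies the recursion of Step 3 with $f(p,B)$ replaced by
$$\delta(p)\Big(h\int_0^\infty\frac{D(p+y)}{D(p)}\,dy+B\Big).$$
This is strictly increasing in $B$ and, by log-concavity, strictly decreasing in $p$. The same induction applies with the inequalities reversed. ∎

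### 2.3 Discussion of the Discrete Game

Part (ii) proves, for perfect substitutes, the size effect observed numerically in [9]. It also shows that for each total capacity the states with price zero, if any, form an interval around equal division. There both firms give lots away in order to become the smaller one. Outside this interval, part (i) shows that the discounted price strictly rises until the smaller firm is exhausted, contrary to Hotelling's rule.

## 3 Small Lot Size Asymptotics

### 3.1 Cartel and Fringe

Let $p_*$ be the static monopoly price, so $p_*=\mu(p_*)$. A monopolist with divisible output charges $p_0\in(p_*,\alpha)$ when its capacity is
$$X(p_0)=\frac1r\int_{p_0}^\alpha D(p)\,d\log\big(p-\mu(p)\big).$$
The function $X$ decreases from $\infty$ to $0$. The monopoly value satisfies $v_M(X(p_0))=\psi(p_0)$ and $v_M'(X(p_0))=p_0-\mu(p_0)$.

In Salant's equilibrium [12], a cartel holds $x_1$ and a fringe holds $x_2$. The price rises at rate $r$ from $P$ to $p_0$, at which point the fringe is exhausted and the cartel continues as a monopolist. Put $k=\mu(p_0)/p_0\in(0,1)$. The cartel's market share at a price $p\le p_0$ is $\theta(p)=kp/\mu(p)$. Thus $(P,k)$, with $0<P\le p_0$, solves
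$$x_1=X(p_0)+\int_P^{p_0}\theta(p)\frac{D(p)}{rp}\,dp,\qquad x_2=\int_P^{p_0}\big(1-\theta(p)\big)\frac{D(p)}{rp}\,dp. \tag{6}$$
The cartel's profit is $U=kPD(P)/r$. We use only these formulas.

**Proposition 3.1.** *Equations (6) define continuous functions $P,k$ on $\{x_1>0,\ x_2\ge0\}$. The function $U$ is $C^1$ there, $U(x_1,0)=v_M(x_1)$, and*
$$\partial_1U-\partial_2U=P,\qquad \partial_2U+rU/D(P)=0. \tag{7}$$
*Moreover $U/\psi(P)\le1$, and $U/\psi(P)<1/2$ when $x_1=x_2$.*

*Proof.* Write $D=D(P)$, $D_0=D(p_0)$ and $\theta=\theta(P)$, so that $x_1=X+k(D-D_0)/r$. We have
$$r\psi(p_0)=kp_0D_0,\qquad d\psi(p_0)=(1-k)p_0\,dX,\qquad d(p_0D_0)=(1-k)p_0\,dD_0.$$
Hence $r\,dX=D_0\,dk/(1-k)+k\,dD_0$, and
$$r\,dx_1=-\frac{\theta D}P\,dP+\Big(D-D_0+\frac{D_0}{1-k}\Big)dk,\qquad r\,dx_2=-\frac{(1-\theta)D}P\,dP-(D-D_0)\,dk.$$

Fix $x_1$. For each $P\in(0,X^{-1}(x_1)]$, the first equation in (6) has a unique solution $k$, which increases with $P$. So $x_2$ decreases strictly from $\infty$ to $0$ as $P$ runs through this interval. This gives existence, uniqueness and continuity.

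The same differentials give $dU=(1-k)P\,dx_1-kP\,dx_2$, which implies (7). Finally, $U/\psi(P)=\theta(P)$, and $\theta(p)$ increases to $1$ on $[P,p_0]$. If $\theta(P)\ge1/2$, then (6) gives $x_1>x_2$. ∎

### 3.2 Convergence

**Theorem 3.1.** *Under Assumption 2.1, let $h\to0$ and $(hm,hn)\to x$ with $x_1>x_2>0$. In the equilibrium of Theorem 2.1,*
$$P_h(m,n)\to P(x),\qquad V_1(m,n)\to U(x),\qquad V_2(m,n)\to\int_0^{x_2}P(x_1,y)\frac{U(x)}{U(x_1,y)}\,dy.$$
*The price $P(x)$ is strictly above the competitive price for the total stock $x_1+x_2$.*

*Proof.* We use barriers, as for monotone difference schemes [1]. The difficulty is that $V_1$ is not known on the diagonal. The bound $1/2$ in Proposition 3.1 makes this harmless.

By (1), $v_T$ is the implicit Euler approximation of $v'=s(v)$, $v(0)=0$, where $s(\psi(p))=p-\mu(p)$. Since $s$ is continuous and nonincreasing, the solution $v_M$ is unique and the approximation converges locally uniformly.

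Put $H(w,c)=rw/D(c^+)+\min(c,0)/2$. For a $C^1$ function $\Phi$, locally uniformly in $x$ and in $c<\alpha$,
$$\begin{aligned}G\big(c,\Phi(x-he_2)\big)&=\Phi-h\big[\partial_2\Phi+H(\Phi,c)\big]+o(h),\\ F\big(c,\Phi(x-he_1)\big)&=\Phi-h\big[\partial_1\Phi-c+H(\Phi,c)\big]+o(h).\end{aligned} \tag{8}$$
By (7), both brackets vanish for $\Phi=U$ and $c=P$. The slope $\partial_cH(U,c)$ equals $1/2$ for $c<0$, and equals $U/\psi(c)\le U/\psi(P)$ for $0<c\le P$.

Fix $M$ and $\varepsilon>0$, and work at lattice points $x=(hm,hn)$ with $x_1+x_2\le M$. Take any $\rho>0$ so small that $U/\psi(P)\le1/2$ when $x_1\ge\varepsilon$ and $0\le x_1-x_2\le\rho$. Take a nonincreasing $C^1$ function $\varphi$ with $\varphi(0)=\alpha M$ and $\varphi=0$ on $[\rho,\infty)$. Set
$$\Phi^-=U-\varepsilon(2\alpha+x_1+x_2),\qquad \Phi^+=U+\varepsilon(2\alpha+x_1+x_2)+\varphi(x_1-x_2).$$
We claim that, for small $h$, $V_1\ge\Phi^-$ everywhere and $V_1\le\Phi^+$ on $x_1\ge x_2$. Here $U(0,x_2)=0$.

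Both $U$ and $V_1$ lie in $[0,\alpha x_1]$. So the claims hold for $x_1\le2\varepsilon$, and the upper bound holds on the diagonal. They hold on $x_2=0$ by the monopoly limit. At the other points we use induction on $m+n$, noting that $F$ and $G$ increase in their second argument.

*Lower bound.* If the transaction price exceeds $P=P(x)$, Firm 1 can post $P$, so $V_1\ge F(P,B_1)$. Otherwise it can withdraw, so $V_1\ge G(P,A_1)$. For $\Phi^-$ and $c=P$, both brackets in (8) are at most $-\varepsilon$. Hence $V_1\ge\Phi^-$.

*Upper bound.* Let $\bar c=(\partial_1-\partial_2)\Phi^+=P-2|\varphi'|$. By the choice of $\rho$,
$$\partial_2\Phi^++H(U,\bar c)=\varepsilon+|\varphi'|+H(U,\bar c)-H(U,P)\ge\varepsilon. \tag{9}$$
Also $H(\Phi^+,c)\ge H(U,c)$.

If $c_1\ge\bar c$, then (4) gives $V_1\le G(\bar c,\Phi^+(x-he_2))$. This is at most $\Phi^+(x)$ by (8) and (9).

If $c_1<\bar c$, then (4) gives $V_1\le F(c,\Phi^+(x-he_1))$ with $c=\max(c_1,\min(\bar c,0))\le\bar c$. This $c$ ranges over a compact subset of $(-\infty,\alpha)$. The function $H(U,c)-c$ is nonincreasing for $c\le P$, so the second bracket in (8) is at least the left side of (9). Again $V_1\le\Phi^+$.

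Since $\varepsilon$ and $\rho$ are arbitrarily small, $V_1\to U$ locally uniformly on $\{x_1>x_2\ge0\}$.

By (b) in the proof of Theorem 2.1, $u_{T-1}$ is convex in this region. So $c_T(m)$ lies between its backward and forward difference quotients over any small fixed distance in $x$. Therefore $c_T(m)\to(\partial_1-\partial_2)U=P>0$.

Theorem 2.1(i) now applies, and gives
$$V_2(m,n)=\sum_{j=1}^nhP_h(m,j)\frac{V_1(m,n)}{V_1(m,j-1)}.$$
The limit of $V_2$ follows by dominated convergence.

The competitive price $P_c$ solves $x_1+x_2=\int_{P_c}^\alpha D(p)\,dp/(rp)$. Since $X(p_0)>\int_{p_0}^\alpha D(p)\,dp/(rp)$, adding the equations in (6) gives $P>P_c$. ∎

### 3.3 Example: Linear Demand

Let $D(p)=(\alpha-p)/\beta$. Let $\omega(y)=-\mathbf W(-e^{-1-y})$, where $\mathbf W$ is the Lambert function. Thus $\omega(y)\in(0,1]$ solves $\omega-1-\log\omega=y$. With $\nu=\beta r/\alpha$, integrating (6) gives $(1+k)P=\alpha\omega(\nu x_2)$ and $(1-k)P=\alpha\omega(\nu(2x_1+x_2))$. Hence
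$$P(x)=\frac\alpha2\Big[\omega(\nu x_2)+\omega\big(\nu(2x_1+x_2)\big)\Big],\qquad x_1>x_2. \tag{10}$$

The competitive price for a stock $S$ is $\alpha\omega(\nu S)$. So, with $S=x_1+x_2$, the duopoly price is the average of the competitive prices for the stocks $S-x_1$ and $S+x_1$. The agreement with Salant's model holds state by state. The paths differ, because his cartel sells throughout while our larger firm waits.

## 4 Differential Game

### 4.1 The Linear Demand Duopoly

We now take the game of [9] with $\sigma_1=\sigma_2=0$, in units where $\alpha=\beta=r=1$. Put $\kappa=\sqrt{1-\gamma^2}$ and $z_i=1-p_i\in[0,1]$; prices above $1$ are equivalent to $1$. The actual demands are
$$q_i=\begin{cases}0,&z_i\le\gamma z_j,\\ (z_i-\gamma z_j)/\kappa^2,&\gamma z_j\le z_i\le z_j/\gamma,\\ z_i,&z_i\ge z_j/\gamma.\end{cases}$$
Capacities follow $\dot x_i=-q_i$, and Firm $i$ maximizes $\int e^{-t}p_iq_i\,dt$. A firm whose rival is exhausted is a monopolist, with value $v_M(x)=(1-\omega(2x))^2/4$.

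A deviation is any measurable price path, with any resulting solution of the state equation. On the diagonal we treat Firm 2 as the smaller firm. It will post zero there, so that no price of Firm 1 gives $q_1>q_2$. Accordingly, when Firm 2 follows its strategy, we discard solutions that pass from the diagonal into $x_1<x_2$.

Fix $M>0$. Constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $M$.

**Theorem 4.1.** *There are $\gamma_0<1$ and $\varepsilon_0>0$, depending on $M$, such that for $\gamma\in(\gamma_0,1)$ and $\varepsilon\in(0,\varepsilon_0)$ the game on $[0,M]^2$ has a pure-strategy Markov perfect equilibrium, symmetric off the diagonal. On $\{x_1\ge x_2\}\setminus\{0\}$, prices are continuous and values are $C^1$. There is a curve $\Gamma$, on which $x_2\asymp(1-\gamma)x_1$, such that:*

*(i) between the axis and $\Gamma$, both firms sell;*

*(ii) from $\Gamma$ up to $x_2=x_1-\varepsilon x_1^{3/2}$, Firm 1 has zero demand and posts its shadow cost $\partial_1V_1-\gamma\partial_2V_1$, while Firm 2 posts the highest price that keeps it out;*

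*(iii) in the remaining strip, Firm 1 has zero demand and posts at most its shadow cost, and the price of Firm 2 falls to zero.*

*As $\gamma\to1$, both prices in region (ii) converge pointwise to (10).*

The price of Firm 2 in (ii) is at the kink of its demand curve, as in static limit pricing [4, 14]. We check optimality directly against the actual demands.

### 4.2 Best Responses

Put $a_i=1-\partial_iV_i$ and $b_i=-\partial_jV_i$. We need the HJB equations
$$V_i=\max_{z_i}\big\{q_i(a_i-z_i)+b_iq_j\big\},\qquad i=1,2, \tag{11}$$
with the maxima attained at the posted prices.

The maximand is constant on the first demand range. On the third it equals $z_i(a_i-z_i)$, which is decreasing if
$$a_i\le2z_j/\gamma. \tag{12}$$
On the middle range it equals $q_i(a_i-\gamma b_i-\gamma z_j-\kappa^2q_i)+b_iz_j$. This is concave in $q_i$, with slope
$$a_i-\gamma b_i-z_i-\kappa^2q_i. \tag{13}$$
So, given (12), a price in the middle range is optimal if (13) is zero, or is nonpositive with $q_i=0$, or is nonnegative with $q_j=0$.

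Suppose now that $z_2=z$ and $z_1=\gamma z$, so that $q_1=0$ and $q_2=z$. The values satisfy
$$\partial_2V_1=-V_1/z,\qquad \partial_2V_2=1-z-V_2/z. \tag{14}$$
Define $\rho_i=V_i/z^2$ and
$$R_1=\partial_1V_1-\gamma\partial_2V_1-1+\gamma z,\qquad R_2=1-\partial_2V_2+\gamma\partial_1V_2-(1+\kappa^2)z.$$
The slopes (13) are $-R_1$ and $R_2$. Also $a_1=\gamma z(1+\rho_1)-R_1$ and $a_2=z(1+\rho_2)$. Hence (11) holds if
$$R_i\ge0\quad\text{and}\quad\rho_i\le1,\qquad i=1,2. \tag{15}$$
Where $z$ is smooth, differentiating (14) gives $\partial_2R_i+R_i/z=S_i$, with
$$\begin{aligned}S_1&=\gamma(1-\rho_1)\partial_2z+\rho_1\partial_1z-(1-\gamma z)/z,\\ S_2&=-(\kappa^2+\rho_2)\partial_2z-\gamma(1-\rho_2)\partial_1z+\big(1-(1+\kappa^2)z\big)/z.\end{aligned} \tag{16}$$

### 4.3 Construction of the Equilibrium

A monopolist selling at rate $\xi\in(0,1/2)$ has capacity $Y(\xi)=-\xi-\frac12\log(1-2\xi)$, value $\xi^2$, and marginal value $1-2\xi$. Let $Y(\xi_M)=M$.

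**Proposition 4.1 (Both Firms Active).** *For small $\kappa$ there is a curve $\Gamma=\{(Y(\xi),y(\xi)):0<\xi\le\xi_M\}$ such that (11) has a $C^1$ solution between the axis and $\Gamma$, with continuous prices, $V_1(x_1,0)=v_M(x_1)$ and $V_2(x_1,0)=0$. Both demands are positive in the interior. On $\Gamma$ we have $q_1=0$, both slopes (13) vanish, and*
$$y=\kappa^2\xi^2\big(2+O(\kappa)\big),\qquad b_1=\xi\big(1+O(\kappa)\big),\qquad q_2-b_1=\kappa\xi\big(2\sqrt2+O(\kappa)\big). \tag{17}$$
*Each $O(\kappa)$ is $\kappa$ times a function analytic in $(\kappa,\xi)$ near $\{0\}\times[0,\xi_M]$.*

*Proof.* See Appendix A. ∎

**Proposition 4.2 (Larger Firm Idle).** *For small $\kappa$, this solution extends in $C^1$ from $\Gamma$ to the diagonal, with continuous prices, $z_2=z$ and $z_1=\gamma z$. The function $z$ is smooth, (14) and (15) hold, and $R_1=0$. We have $z\asymp\sqrt{x_1}$ and $1-z\gtrsim1$, and $1-z\to P$ as $\gamma\to1$. Moreover,*
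$$V_2(x,x)-V_1(x,x)\gtrsim x^{3/2}, \tag{18}$$
*and there is $c_0=c_0(M)>0$ such that*
$$0\le\rho_i\le\tfrac12-c_0,\quad |\nabla z|\lesssim x_1^{-1/2}\qquad\text{for }x_2\ge(1-c_0)x_1. \tag{19}$$

*Proof.* See Appendix B. ∎

These prices and their mirror image are not yet an equilibrium. By (18), a firm that is only slightly larger would undercut in order to become the smaller one. We therefore modify prices near the diagonal.

*Proof of Theorem 4.1.* In the strip $0\le x_1-x_2\le\varepsilon x_1^{3/2}$, replace $z$ by
$$\hat z=\min(1,z+2\chi),\qquad \chi=1-\frac{x_1-x_2}{\varepsilon x_1^{3/2}}.$$
Redefine $V_1,V_2$ there by integrating (14), with $\hat z$, from the lower edge of the strip. They remain $C^1$, because $V_i$ and $\partial_2V_i$ are continuous across the two curves where $\hat z$ has a kink, and these curves are smooth graphs over $x_1$.

The values change by $O(\varepsilon x_1^{3/2})$. So for small $\varepsilon$, (18) persists and $\rho_i\le(1-c_0)/2$.

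Where $\hat z<1$, (19) gives $\partial_2\hat z>0$, $\partial_1\hat z=-(1+O(\varepsilon))\partial_2\hat z$, and $1/\hat z=O(\varepsilon)\partial_2\hat z$. By (16),
$$S_i=\big(1-2\rho_i+O(\varepsilon+\kappa)\big)\partial_2\hat z\gtrsim\partial_2\hat z.$$
Thus $R_i$ stays nonnegative. Since $1-z\gtrsim1$, we have $R_i\gtrsim1$ at the point where $\hat z$ reaches $1$. Beyond that point $S_i\ge-\kappa^2$, so $R_i$ remains positive for small $\kappa$. Hence (15), and with it (11), holds up to the diagonal.

Use the mirror image on $x_1<x_2$. By (11), while the state remains in one half of the square,
$$e^{-t}V_i(x(t))+\int_0^te^{-s}p_iq_i\,ds$$
is nonincreasing under any deviation by Firm $i$. It is constant along an equilibrium path, which never changes halves.

A strictly larger firm cannot reach the diagonal away from the origin. Indeed, near the diagonal its rival posts zero, so the gap between the capacities cannot shrink. By our convention, Firm 1 also cannot pass from the diagonal into $x_1<x_2$. So a deviator changes roles at most once, from smaller to larger, and by (18) its value then jumps down. Since the $V_i$ are bounded, letting $t\to\infty$ shows that no deviation yields more than $V_i$, and that the stated strategies yield exactly $V_i$. ∎

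## 5 Conclusion

With finite lifetime capacities, price competition between two sellers of the same good need not give the competitive price. In the small-lot limit at unequal capacities it gives Salant's price, with the larger firm waiting. At every lot size, consumers gain when capacities are equalized. The same pattern of sales is an exact equilibrium of the deterministic differential game when capacities are bounded and the goods are close enough substitutes.

Our uniqueness result concerns the discrete game under Definition 2.1. Theorem 4.1 asserts existence only, and the width of its strip is arbitrary. We have not treated Brownian demand shocks, intermediate substitutability, or more than two firms. For $N$ firms, it is natural to ask whether (10) holds with $x_1$ the largest capacity and $x_2$ the sum of the others.

## Appendix A. Proof of Proposition 4.1

Let $x_1=Y(\xi)$ and $s=\sqrt{x_2}/\xi$. We look for functions $w_1,w_2,\zeta,\eta$ of $(\kappa,\xi,s)$ with
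$$V_1=\xi^2-\gamma\xi x_2+x_2^{3/2}w_1,\qquad V_2=(1-\gamma\xi)x_2+x_2^{3/2}w_2,$$
$$z_1=\xi(1+s\zeta),\qquad q_2=\xi s\eta/\kappa.$$
Then $q_1=z_1-\gamma q_2$ and $z_2=\gamma z_1+\kappa^2q_2$. Put
$$N_i=\tfrac12(3w_i+s\partial_sw_i),\qquad E_i=\tfrac12(1-2\xi)\big[\gamma-s(\xi\partial_\xi w_i-s\partial_sw_i)\big].$$
Since $Y'=2\xi/(1-2\xi)$,
$$a_1=\xi(2+s^2E_1),\quad b_1=\xi(\gamma-sN_1),\quad a_2=\xi(\gamma-sN_2),\quad b_2=\xi s^2E_2.$$
The slopes (13) vanish exactly when
$$\gamma N_1=(1+\kappa^2)\zeta-\gamma\kappa\eta-sE_1,\qquad N_2=-\gamma\zeta-2\kappa\eta-\gamma sE_2. \tag{20}$$
In that case the value equations in (11) can be written as
$$V_2=\kappa^2q_2^2+b_2z_1,\qquad V_1=z_1(a_1-z_1)+\frac{\kappa^2q_2}\gamma(a_1-2z_1)+\kappa^2q_2^2.$$
Cancelling $\xi^2$ in the second and dividing both by $x_2$ gives
$$\begin{aligned}1-\gamma\xi+\xi sw_2&=\eta^2+(1+s\zeta)E_2,\\ -\gamma\xi+\xi sw_1&=\eta^2-\zeta^2+(1+s\zeta)E_1+\kappa\eta(sE_1-2\zeta)/\gamma.\end{aligned} \tag{21}$$

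Substitute $s\partial_sw_i=2N_i-3w_i$ in $E_i$. Then (20) and (21) are four analytic equations for $(\eta,\zeta,N_1,N_2)$. At $s=0$ they do not involve $\xi$, $w$ or $\partial_\xi w$, and (21) reduces to
$$\eta^2=1-\gamma/2,\qquad \zeta^2+2\kappa\eta\zeta/\gamma=1.$$
At $s=\kappa=0$ they have the nondegenerate root $(1/\sqrt2,1,1,-1)$. The implicit function theorem therefore puts the system in the form
$$s\partial_sw+3w=2N^0(\kappa)+s\,\Psi(\kappa,\xi,s,w,\partial_\xi w),$$
with $N^0$ and $\Psi$ analytic near the relevant values.

This has a unique formal solution $w=\frac23N^0+\sum_{j\ge1}w^{(j)}s^j$, in which $(j+3)w^{(j)}$ is the coefficient of $s^{j-1}$ in $\Psi$. That is the Cauchy–Kovalevskaya recursion for $\partial_sw=\Psi$, with the divisor $j$ increased to $j+3$. The usual majorants [7, §4.6] thus prove convergence near each point $(0,\xi,0)$ with $0\le\xi\le\xi_M$. By compactness and uniqueness, we obtain one analytic solution for all these $\xi$ and all small $|\kappa|$ and $|s|$.

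Now put $s=\kappa t$ with $0\le t\le2$. Then $q_1/\xi=1+\kappa t\zeta-\gamma t\eta$. For small $\kappa$ this is decreasing in $t$, with an analytic zero $t=\sqrt2+O(\kappa)$. This zero defines $\Gamma$. On $\Gamma$ we have $q_2=z_1/\gamma$, and (17) follows.

It remains to check (12). We have $a_1=\xi(2+O(s^2))\le2z_1\le2z_2/\gamma$, and $a_2=\xi(1+O(\kappa))\le2z_1/\gamma$. ∎

## Appendix B. Proof of Proposition 4.2

*Construction.* Write $\lambda=\partial_1V_1$, $b=-\partial_2V_1$ and $d=z-b$. The conditions $V_1=zb$ and $R_1=0$ give $\gamma z=1-\lambda-\gamma b$, and hence a scalar equation:
$$b(1-\lambda-\gamma b)=\gamma V_1.$$
The data on $\Gamma$ from Proposition 4.1 satisfy it. Its characteristics [7, §3.2] are
$$\dot x_1=b/\gamma,\qquad \dot x_2=d,\qquad \dot b=-b,\qquad \dot d=1/\gamma-d.$$
Label them by the parameter $\xi$ of their starting point on $\Gamma$, where $d=d_0(\xi)$. Integration gives
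$$b=\bar b(\xi)(1/\gamma-d),\qquad x_1=Y(\xi)+\bar b(\xi)\frac{d-d_0(\xi)}\gamma,\qquad x_2=L(\xi)+\int_0^d\frac{u\,du}{1/\gamma-u}. \tag{22}$$
By (17), $\bar b=\xi(1+O(\kappa))$ and $L=-\kappa^2\xi^2(2+O(\kappa))$. These expansions may be differentiated in $\xi$.

For $d_0(\xi)\le d<1/\gamma$ we get
$$\partial_\xi x_1\ge\xi,\qquad \partial_dx_1>0,\qquad -C\kappa^2\xi\le\partial_\xi x_2<0,\qquad \partial_dx_2\ge\gamma d.$$
So the Jacobian is at least $\gamma\xi d$. At fixed $x_1$, as $d$ increases to $1/\gamma$, $\xi$ decreases and stays positive, while $x_2$ increases from $\Gamma$ to infinity. Hence (22) is a diffeomorphism onto the region above $\Gamma$, and defines smooth $V_1$ and $z=b+d$ there. Also $|\partial_1d|\lesssim\kappa^2/d$.

Define $V_2$ by integrating (14) from $\Gamma$. Both $V_i$ and $\partial_2V_i$ match across $\Gamma$. So the extension is $C^1$, and $R_2=0$ on $\Gamma$.

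As $\kappa\to0$, (22) becomes $d=1-\omega(x_2)$, $x_1=Y(\xi)+\xi d$ and $1-z=(1-\xi)(1-d)$. This is (6) with $p_0=1-\xi$ and $P=1-z$, which proves the convergence claim.

*Sizes.* Let $x_2\le x_1\le M$. By (22), $1/\gamma-d\gtrsim1$ and $d^2\lesssim x_1+\xi^2\lesssim\xi^2+\xi d$. Also $1/\gamma-z=(1-\bar b)(1/\gamma-d)$. Hence
$$\kappa\xi\lesssim d\lesssim\xi,\qquad b\asymp z\asymp\xi\asymp\sqrt{x_1},\qquad 1-z\gtrsim1.$$
Since $L<0$, (22) also gives $d\ge1-\omega(x_2)$.

Now $V_2$ is the profit of Firm 2 along the constructed path, on which $0\le p_2\le1-q_2$. So, by concavity of $v_M$,
$$0\le V_2\le v_M(x_2)\le2v_M(x_2/2)\le d^2/2.$$
Since $\rho_1=b/z=1-d/z$, we obtain
$$\rho_2\le\frac{d^2}{2z^2},\qquad 1-\rho_1-\rho_2\ge\frac d{2z}. \tag{23}$$

*The sign of $R_2$.* We have $z\,\partial_1d=O(\kappa)$, so the characteristic equation for $d$ gives $d\,\partial_2d=1-d+O(\kappa)$. Differentiating $V_1=z(z-d)$ gives
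$$(z+b)\partial_1z=1-z-b+O(\kappa),\qquad (z+b)\partial_2z=\big(1+O(\kappa)\big)\frac zd-z-b.$$
Therefore
$$|\nabla z|\lesssim\frac1d,\qquad \partial_2z-\partial_1z=\frac{b+O(\kappa z)}{d(z+b)}\gtrsim\frac1d.$$
Because $R_1=0$, we have $S_1=0$. Adding the two lines of (16) and using (23),
$$S_2=(1-\rho_1-\rho_2)(\partial_2z-\partial_1z)+O(\kappa^2/d)\gtrsim x_1^{-1/2}$$
for small $\kappa$. Thus $R_2\ge0$, which completes (15), and $R_2\gtrsim\sqrt{x_1}$ on the diagonal.

*The diagonal.* Let $\Delta(x)=V_2(x,x)-V_1(x,x)$. From (14) and the definitions of the $R_i$,
$$\Delta'+2\Delta/z=R_2/\gamma+O(\kappa^2z)\gtrsim\sqrt x.$$
Since $\Delta(0+)=0$ and $z\asymp\sqrt x$, this gives (18).

For $x_2\ge x_1/2$ we have $d\ge1-\omega(x_2)\gtrsim\sqrt{x_1}$, which gives the gradient bound in (19). The bound on $\rho_2$ follows from (23) and $b\gtrsim z$. Finally, the slope $dx_1/dx_2=b/(\gamma d)$ decreases along each characteristic, so
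$$\frac bd\le\frac{x_1-Y(\xi)}{x_2-y(\xi)}.$$
Here $Y(\xi)\gtrsim x_1$ and $y(\xi)\lesssim\kappa^2x_1$. So, for $x_2/x_1$ close to $1$ and $\kappa$ small, $b/d$ is bounded by a constant less than $1$. This gives the bound on $\rho_1=b/(b+d)$. ∎
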